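# Tight Approximation Bounds for Resource-Constrained Scheduling of Independent Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Resource-Constrained Project Scheduling Problem (RCPSP) without precedence constraints and with a fixed number $d$ of resources. The classical guarantee for this problem is the factor $d+1$ of Garey and Graham from 1975, while the known hardness bound is $\Omega(\log d)$. We show that the best factor attainable in polynomial time is $\Theta(\sqrt d)$, unless P = NP. First, we give a deterministic $28\sqrt d$-approximation algorithm that is polynomial for every fixed $d$. Second, we prove that a factor of $\Omega(\sqrt d)$ is NP-hard for all large fixed $d$ and binary encoded demands. Under the same assumptions, $\Theta(\sqrt d)$ is also the best integrality gap of any MIP model that can be constructed in polynomial time.

## 1 Introduction

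An instance of the *Resource-Constrained Project Scheduling Problem* (RCPSP) consists of $n$ jobs $j\in\mathcal J$ with rational processing times $p_j>0$, of $d$ resources with capacities $R_k>0$, and of precedence relations $\mathcal P$. Job $j$ runs without interruption and occupies $r_{jk}\in[0,R_k]$ units of resource $k$. A set of jobs is *feasible* if its total demand respects every capacity. A schedule must obey $\mathcal P$ and run a feasible set at all times. We write OPT for the smallest makespan.

Compact MIP models for the RCPSP have polynomial size, but their LP-relaxations tend to be weak. Tesch [15] strengthens the event-based models of Koné et al. [10] and adds cutting planes that are derived from the feasible job sets. This raises the question of how accurately any polynomial-time method can account for $d$ resource constraints.

With precedence relations, no guarantee in terms of $d$ alone exists: Das and Sun [5] exclude every constant factor already for $d=1$, unless P = NP. We therefore assume $\mathcal P=\emptyset$ throughout. For this case, the best previous bounds that we know of are linear in $d$ from above [8] and logarithmic in $d$ from below [14].

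This article improves both sides and closes the gap up to a constant factor.

## 2 Approximation Bounds

We begin with the two closest earlier results.

**List Scheduling** [8]. Garey and Graham analyze the rule that starts a job whenever one fits. Its makespan is at most $(d+1)\cdot\mathrm{OPT}$.

**Unit Processing Times** [3, 14]. If all jobs have the same length, the problem is vector bin packing. For fixed $d$, Chekuri and Khanna give an $O(\log d)$-approximation, and Sandeep proves a matching hardness bound.

### 2.1 New Bounds

**Theorem 1.** *For $\mathcal P=\emptyset$, a schedule of makespan at most $28\sqrt d\cdot\mathrm{OPT}$ can be computed deterministically in time $n^{\lceil\sqrt d\rceil}$ times a polynomial in the input size.*

**Theorem 2.** *Fix $d$ such that $g=\lfloor\sqrt d/2\rfloor>30$. Given a number $C$ and a binary encoded instance with $d$ resources and $\mathcal P=\emptyset$, it is NP-hard to distinguish between*

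$$\mathrm{OPT}\le C\qquad\text{and}\qquad \mathrm{OPT}\ge \frac{g}{30}\,C .$$

By Theorem 1, the linear guarantee of list scheduling is far from optimal for large fixed $d$. By Theorem 2, unequal processing times raise the approximation threshold from $\Theta(\log d)$ to $\Theta(\sqrt d)$. The constants are not optimized. The proofs are given in Sections 3 and 4.

### 2.2 Aligned Schedules

The *work* of a job set is its total processing time. A schedule is *aligned* if every job $j$ starts at a multiple of $p_j$. We write $[N]=\{1,\dots,N\}$.

**Lemma 1.** *Suppose that of any two processing times one divides the other. Then there is an aligned schedule of makespan at most $2\,\mathrm{OPT}$. In every aligned schedule, any two execution intervals are nested or disjoint.*

*Proof.* Stretch an optimal schedule by the factor two. The interval of length $2p_j$ now reserved for $j$ contains an interval $[ip_j,(i+1)p_j)$ with integral $i$, and we run $j$ there. The second claim follows from divisibility. ∎

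## 3 A New Approximation Algorithm

Scale all capacities to one and round the processing times up to powers of two. The rounded instance has optimum $C_1\le2\,\mathrm{OPT}$. By Lemma 1, it has an aligned schedule of makespan $C_2\le4\,\mathrm{OPT}$. A job is *small* if all its demands are at most $1/3$, and *large* otherwise. We schedule the two kinds one after the other.

### 3.1 Small Jobs

**Lemma 2.** *The small jobs can be scheduled in polynomial time with makespan at most $7\sqrt d\,C_1$.*

*Proof.* Consider only the small jobs and let $\Lambda=\max_k\sum_jr_{jk}p_j\le C_1$. Let $T$ be the least positive multiple of $p_{\max}$ with $T\ge6\sqrt d\,\Lambda$. Then $T\le7\sqrt d\,C_1$.

We insert the jobs by non-increasing length into aligned slots of $[0,T)$. When job $j$ is inserted, the current load $\lambda_k$ of resource $k$ is constant on each slot of length $p_j$. A slot is *free* if $\lambda_k\le2/3$ for all $k$. We put $j$ into a free slot that minimizes $\sum_kr_{jk}\lambda_k$. This preserves feasibility. It takes polynomial time because the loads have at most $2n$ breakpoints.

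To see that a free slot exists, let $\mathcal J(t)$ be the set of jobs running at time $t$. We maintain the invariant

$$\Phi:=\int_0^T\sum_k\ \sum_{i,j\in\mathcal J(t),\,i\ne j}r_{ik}r_{jk}\,dt\ \le\ \frac{4\Lambda}{T}\sum_{j\text{ inserted}}p_j\sum_kr_{jk},\tag{1}$$

where the pairs $(i,j)$ are ordered. It implies $\Phi\le4d\Lambda^2/T\le T/9$. Whenever some $\lambda_k$ exceeds $2/3$, the integrand is at least $\lambda_k(\lambda_k-1/3)>2/9$. Hence at least half of the slots are free.

The average of $\sum_kr_{jk}\lambda_k$ over all slots is at most $(\Lambda/T)\sum_kr_{jk}$, so the value of the chosen slot is at most twice that. The insertion raises $\Phi$ by $2p_j$ times this value, which preserves (1). ∎

### 3.2 Large Jobs

At most $2d$ large jobs run at a time, so their work is at most $2d\,C_2$. Our aim is to run about $\sqrt d$ of them in parallel. We use a recursive greedy procedure, a technique known from directed Steiner trees and orienteering [2, 4].

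The procedure $\mathrm{FILL}(q,F,A,\ell)$ receives an integer $q\ge0$, a feasible set $F$, a set $A$ of other jobs and a power of two $\ell$. It either fails or returns a schedule on $[0,\ell)$ with the following property: at every time exactly $q$ jobs of $A$ run, and they are feasible together with $F$.

For $q=0$ it returns the empty schedule. For $q\ge1$ it scans the jobs $j\in A$ with $p_j\le\ell$ once, by non-increasing length:

1. Let $A'$ be the set of jobs in $A$ that are still unused. Skip $j$ if $j\notin A'$ or if $F\cup\{j\}$ is infeasible.
2. Call $\mathrm{FILL}(q-1,F\cup\{j\},A'\setminus\{j\},p_j)$. If the call succeeds, append a block of length $p_j$ in which $j$ runs alongside the returned schedule. A failed call uses no jobs.
3. Return as soon as the blocks have total length $\ell$.

If the scan ends before this happens, the procedure fails. The block lengths are non-increasing powers of two, so their sum cannot jump over $\ell$.

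**Lemma 3.** *If $\mathrm{FILL}(q,F,A,\ell)$ fails, then every aligned schedule of jobs from $A$ on $[0,\ell)$ that is feasible together with $F$ has work at most $\frac{q(q+3)}2\,\ell$.*

*Proof.* We use induction on $q\ge1$. The blocks built before the failure have work less than $q\ell$. Delete their jobs from the given schedule. For each inclusion-wise maximal execution interval that remains, choose one job $j$ with this interval. The chosen intervals are disjoint.

Each chosen job $j$ stayed unused, and $F\cup\{j\}$ is feasible. Thus the call in step 2 was made for $j$ and failed, although all other remaining jobs were available to it. For $q=1$ this is impossible, so no job remains. For $q>1$, induction bounds the work inside the interval of $j$, including $j$ itself, by

$$\Big(1+\frac{(q-1)(q+2)}2\Big)p_j=\frac{q(q+1)}2\,p_j.\tag{2}$$

The total work is therefore at most $q\ell+\frac{q(q+1)}2\ell$. ∎

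*Proof of Theorem 1.* Let $\kappa=\lceil\sqrt d\rceil$. We run phases $q=\kappa,\kappa-1,\dots,1$. Phase $q$ scans the large jobs once. For each job $j$ that is still unscheduled, it calls $\mathrm{FILL}(q-1,\{j\},A,p_j)$, where $A$ contains all other unscheduled large jobs. On success it appends the resulting block, which runs exactly $q$ jobs at all times. The recursion depth gives the stated running time.

Let $Y_q$ be the work left after phase $q$, and let $Y_{\kappa+1}\le2d\,C_2$ be the initial work. Clearly $Y_1=0$. For $q\ge2$, restrict the aligned schedule of makespan $C_2$ to the jobs left after phase $q$. The call for each of these jobs has failed, so (2) applies to every maximal interval. This yields $Y_q\le\frac{q(q+1)}2C_2$. The large jobs thus take time

$$\sum_{q=1}^{\kappa}\frac{Y_{q+1}-Y_q}{q}=\frac{Y_{\kappa+1}}{\kappa}+\sum_{q=2}^{\kappa}\frac{Y_q}{q(q-1)}\le\Big(\frac{2d}{\kappa}+\frac32(\kappa-1)\Big)C_2\le14\sqrt d\cdot\mathrm{OPT}.$$

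By Lemma 2, the small jobs add at most $14\sqrt d\cdot\mathrm{OPT}$. ∎

## 4 Hardness of Approximation

From now on, let $h=g^2$ and $\varepsilon=1/(4h)$. These are constants, and the degree of every polynomial below may depend on them.

We construct $h$ job classes with decreasing lengths and work about one each. In a yes-instance, all classes can run in parallel. In a no-instance, the long jobs commit the schedule to sets of short jobs, and these sets necessarily overlap. After $g$ nested commitments, only an $O(1/g)$ fraction of a short class can be processed per unit of time.

Section 4.1 provides the overlapping sets. Section 4.2 allows us to express the commitments with four resources per class.

### 4.1 Overlapping Sets

We use the hardness of Label Cover, which follows from the PCP theorem [1] and parallel repetition [13]. See [7] for the regular form.

**Label Cover.** *For every $\varepsilon>0$ there are finite sets $\Sigma,\Sigma'$ for which the following problem is NP-hard. The input is a simple biregular bipartite graph $(U,U',E)$ with maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$. A labeling of $U$ by $\Sigma$ and of $U'$ by $\Sigma'$ satisfies $e$ if $\pi_e$ maps the label of its first endpoint to the label of its second. One must distinguish whether some labeling satisfies all edges, or every labeling satisfies at most an $\varepsilon$ fraction.*

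Define $\varphi(x)=1-\max\{0,1-x/2\}^2$ for $x\ge0$. This function is concave, non-decreasing and 1-Lipschitz, and it equals $x-x^2/4$ on $[0,2]$. The next lemma and its recursive use in Lemma 7 adapt the method of Halperin and Krauthgamer [9] for group Steiner trees, which builds on [11].

**Lemma 4.** *There is a constant $f$ for which the following problem is NP-hard. The input is a set $X$, an integer $m$ and an indexed family $\mathcal S$ of subsets of size $|X|/m$, where every element lies in at most $f$ sets. One must distinguish between:*

- **Yes:** *Some $m$ sets of $\mathcal S$ partition $X$.*
- **No:** *Every $\mathcal S'\subseteq\mathcal S$ covers at most a fraction $\varphi(|\mathcal S'|/m)+\varepsilon$ of $X$.*

*Proof.* Take a Label Cover instance, put $m=|U|$, and let $u(e)$ be the endpoint of $e$ in $U$. The set $X$ consists of all triples $(e,e',\chi)$, where $e,e'$ are possibly equal edges with a common endpoint in $U'$, and $\chi:\Sigma'\to\{0,1\}$. For $u\in U$ and $a\in\Sigma$, let

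$$S_{u,a}=\{(e,e',\chi):u(e)=u,\ \chi(\pi_e(a))=0\}\ \cup\ \{(e,e',\chi):u(e')=u,\ \chi(\pi_{e'}(a))=1\}.$$

Both parts have size $|X|/(2m)$. They are disjoint, since $u(e)=u(e')$ implies $e=e'$. We may take $f=2|\Sigma|$. A labeling that satisfies all edges selects $m$ sets that cover each element exactly once.

Now consider the other case. For a subfamily $\mathcal S'$, let $A_u=\{a:S_{u,a}\in\mathcal S'\}$ and $n_u=|A_u|$. Label each $u$ uniformly from $A_u$, or arbitrarily if $A_u=\emptyset$. Label each vertex of $U'$ by projecting along a random incident edge. This random labeling satisfies at most an $\varepsilon$ fraction of the edges. Hence the labels projected along a random pair $(e,e')$ agree with probability at most $\varepsilon$.

Fix $(e,e')$ and write $u=u(e)$, $v=u(e')$. If $\pi_e(A_u)$ and $\pi_{e'}(A_v)$ intersect, the projected labels agree with probability at least $1/(n_un_v)\ge2^{-n_u-n_v}$. If they are disjoint, a random $\chi$ leaves $(e,e',\chi)$ uncovered with probability at least $2^{-n_u-n_v}$. Given their common endpoint, $e$ and $e'$ are independent and identically distributed. So the uncovered fraction is at least

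$$\mathbb E[2^{-n_u-n_v}]-\varepsilon\ \ge\ \big(\mathbb E[2^{-n_u}]\big)^2-\varepsilon.$$

The claim follows from $2^{-n_u}\ge1-n_u/2$ and $\mathbb E[n_u]=|\mathcal S'|/m$. ∎

### 4.2 Encoding Lists by Rectangles

Four resources can test whether a point lies in a rectangle. We need to test whether a name occurs in a list of up to $L=f^h$ names. To bridge this difference, we attach a random *pad* to every name. The construction combines additive secret sharing with rectangles of many aspect ratios, as they appear in the work of Pach and Tardos [12].

**Lemma 5.** *Given a finite set $V$ of names, one can construct in time polynomial in $|V|$ a set $Z$ of pads, a set $\Xi$ of seeds, and axis-parallel rectangles $Q(v,z)$ for $(v,z)\in V\times Z$ with the following properties.*

*Every list $v_1,\dots,v_\ell\in V$ with $\ell\le L$, together with a seed, determines in polynomial time pads $z_1,\dots,z_\ell$ and a point $P$ that lies in all $Q(v_i,z_i)$. All coordinates are polynomially bounded nonnegative integers. For a uniformly random seed:*

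**(a)** *Each $z_i$ is uniform on $Z$. For $i\ne i'$, the pair $(z_i,z_{i'})$ takes each value with probability at most $\varepsilon/|Z|$.*

**(b)** *With probability at least $1-\varepsilon$, the pairs $(v_i,z_i)$ are the only pairs $(v,z)$ with $P\in Q(v,z)$.*

**(c)** *There is a random probability measure $\theta$ on $Z$, whose mean is uniform and whose law does not depend on the list, such that all functions $F_1,\dots,F_\ell:Z\to[0,1]$ satisfy*

$$\Big|\ \mathbb E\prod_iF_i(z_i)-\mathbb E\prod_i\int F_i\,d\theta\ \Big|\le\varepsilon.$$

Property (c) says that the pads behave like independent samples from a common random distribution.

*Proof.* Choose integer constants $K\ge1+2L^2/\varepsilon$ and $H\ge(4L/\varepsilon)^2$, and let $M=K^H$. Embed $V$ into a cyclic group $G$ of order $M|V|/\varepsilon$. Put $Z=[M]\times G^M$.

A point is a pair of strings $(\alpha,\beta)\in G^M\times G^M$. We read both as numbers in base $|G|$, the first from $\alpha_1$ to $\alpha_M$ and the second from $\beta_M$ to $\beta_1$. For $z=(\tau,\gamma)$, let $Q(v,z)$ consist of the points with

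$$\gamma=(\alpha_1,\dots,\alpha_\tau,\beta_{\tau+1},\dots,\beta_M)\qquad\text{and}\qquad\alpha_\tau+\beta_\tau=v.\tag{3}$$

These conditions prescribe the leading digits of both numbers, so they describe a rectangle.

For $0\le s\le H$, split $[M]$ into consecutive intervals of length $K^s$, and let $I_s(\tau)$ be the one that contains $\tau$. A seed describes the following choices:

- a uniform scale $\sigma\in[H]$ and a uniform interval $I$ of that scale;
- independent uniform positions $\tau_1,\dots,\tau_L\in I$, conditioned on the intervals $I_{\sigma-1}(\tau_i)$ being distinct;
- independent uniform strings $\alpha,\beta$.

The first two choices have a fixed rational distribution. Hence all choices can be represented by a uniform element of a set $\Xi$ of polynomial size. Given the list, overwrite $\beta_{\tau_i}$ with $v_i-\alpha_{\tau_i}$ for $i\le\ell$. Let $P=(\alpha,\beta)$, and let $z_i=(\tau_i,\gamma^i)$ be given by (3).

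(a) The string $\gamma^i$ takes one uniform digit from each position. It is therefore uniform even when $\sigma$ and all positions are given. The position $\tau_i$ is uniform on $[M]$. Given $\sigma$ and $\tau_i$, each value of $\tau_{i'}$ has probability at most $1/(K-1)\le\varepsilon$.

(b) A further pair requires $\alpha_\tau+\beta_\tau\in V$ at a position that was not overwritten. This has probability at most $M|V|/|G|=\varepsilon$.

(c) Let $\theta$ be the uniform distribution on the pads $(\tau,\gamma)$ with $\tau\in I$ for which $\gamma$ agrees with $\alpha$ to the left of $I$ and with $\beta$ to the right of $I$. Its mean is uniform and its law does not depend on the list.

Fix $\sigma$, $I$ and the positions, and regard $F_i$ as a function of $\gamma$. Let $A_i^s$ be the operator that averages over the digits at the positions of $I_s(\tau_i)$ greater than $\tau_i$. Let $B_i^s$ average over the remaining positions of $I_s(\tau_i)$. These are commuting orthogonal projections for the uniform measure on $G^M$, and their ranges decrease with $s$. Thus

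$$\sum_{s=1}^H\|(A_i^{s-1}-A_i^s)F_i\|_2^2\le1,\qquad\sum_{s=1}^H\|(B_i^{s-1}-B_i^s)F_i\|_2^2\le1.\tag{4}$$

We modify the factors of $\mathbb E\prod_iF_i(\gamma^i)$ in two passes. All factors stay in $[0,1]$.

The first pass goes by increasing $\tau_i$ and replaces $F_i$ with $A_i^\sigma F_i$. At the turn of $i$, consider the digits of $\beta$ in $I_{\sigma-1}(\tau_i)$ to the right of $\tau_i$. They were not overwritten. The untreated factors read $\alpha$ at these positions, and the treated factors have been averaged over them. So only factor $i$ depends on these digits, and replacing it with $A_i^{\sigma-1}F_i$ does not change the expectation. Passing on to $A_i^\sigma F_i$ changes it by at most $\|(A_i^{\sigma-1}-A_i^\sigma)F_i\|_2$.

Now no factor depends on $\beta$ inside $I$, so all remaining digits are independent and uniform. The second pass goes by decreasing $\tau_i$ and applies $B_i^\sigma$. At the turn of $i$, only factor $i$ depends on the digits of $\alpha$ in $I_{\sigma-1}(\tau_i)$ up to position $\tau_i$. As before, the expectation changes by at most $\|(B_i^{\sigma-1}-B_i^\sigma)F_i\|_2$.

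Each pair $(\sigma,\tau_i)$ is uniform on $[H]\times[M]$. By (4) and the Cauchy–Schwarz inequality, the mean total error is at most $2L/\sqrt H\le\varepsilon/2$. After both passes, every factor is averaged over all digits in $I$. Finally, we drop the conditioning on the positions, which costs at most $L^2/K\le\varepsilon/2$. The resulting expression is $\mathbb E\prod_i\int F_i\,d\theta$. ∎

### 4.3 The Scheduling Instance

Take an instance $(X,\mathcal S,m)$ from Lemma 4. Split the levels $1,\dots,h$ into $g$ *groups* $\{b+1,\dots,b+g\}$ with offsets $b=0,g,\dots,h-g$. Every level $i$ receives a set $W_i$ and a set of names $V_i$, both defined below. Lemma 5 applied to $V_i$ gives pads $Z_i$, seeds $\Xi_i$ and rectangles $Q_i$.

**Contexts.** A *context* of depth $i$ is a sequence

$$c=(w_1,S_1,z_1,\dots,w_i,S_i,z_i),\qquad w_l\in W_l,\quad S_l\in\mathcal S,\quad z_l\in Z_l.$$

It will have a name in $V_i$ that does not depend on its last pad $z_i$. Put $N_0=1$ and $N_i=N_{i-1}\cdot|W_i|\cdot m\cdot|Z_i|$.

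**Probes.** A *probe* for the group with offset $b$ is an element $\omega=(w_l,x_l,\xi_l)_{l\le b}$ of

$$\Omega_b=\prod_{l\le b}(W_l\times X\times\Xi_l).$$

It determines a set of contexts, called its *candidates*. The empty context is the candidate of depth zero. For $l=1,\dots,b$, extend every candidate of depth $l-1$ by $w_l$ and by each set that contains $x_l$. There are at most $f^l\le L$ extensions, and we list their names in a fixed order. The seed $\xi_l$ turns this list into a point $P_l(\omega)$ and one pad per extension. Together with their pads, the extensions are the candidates of depth $l$.

The probe is *clean* if the event in Lemma 5(b) holds at all levels $l\le b$.

**Names.** Suppose that all levels up to $b$ are defined. Choose a cyclic group $\Gamma$ of polynomial size and an injective map, denoted by $\mathrm{code}$, from the tuples $(c_0,y,S_{b+1},\dots,S_i)$ into $\Gamma$. Here $c_0$ is a context of depth $b$, $y\in[\,|\Omega_b|\,]$ and $b<i\le b+g$. Let

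$$W_{b+1}=[\,|\Omega_b|\,]\times\Gamma^g,$$

and let $W_{b+2},\dots,W_{b+g}$ be singletons. For $i=b+1,\dots,b+g$ in turn, put

$$V_i=\Gamma^g\times Z_{b+1}\times\dots\times Z_{i-1}.$$

Consider a context of depth $i$ with prefix $c_0$ of depth $b$ and with $w_{b+1}=(y,\rho)$. Its name is $(\rho',z_{b+1},\dots,z_{i-1})$, where $\rho'$ arises from $\rho$ by adding $\mathrm{code}(c_0,y,S_{b+1},\dots,S_i)$ to coordinate $i-b$.

A single name thus hides the chosen sets, while two names from different levels of a group reveal them.

**Jobs.** There is one job class for each level $i$. Let $b$ be the offset of its group. For every clean probe $\omega\in\Omega_b$ and all $(v,z)\in V_i\times Z_i$, class $i$ contains $N_bm^{i-b}$ jobs of *type* $(\omega,v,z)$, each of length $1/N_i$. Since

$$N_i=|\Omega_b|\cdot|V_i|\cdot|Z_i|\cdot N_bm^{i-b},$$

the jobs of class $i$ with a given clean probe have work exactly $1/|\Omega_b|$.

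**Resources.** Any two jobs of the same class are in *conflict*. Moreover, a job of class $i$ and type $(\omega,v,z)$ is in conflict with a job of a later group with probe $\omega'$ if $P_i(\omega')\notin Q_i(v,z)$.

Let $D$ bound all coordinates. After reflecting two of them, the four inequalities for $P_i(\omega')\in Q_i(v,z)$ have the form $\mu\le\nu$ with $\mu,\nu\in\{0,\dots,D\}$. Here $\mu$ depends on the point and $\nu$ on the rectangle. For each class $i$ and each of the four inequalities, create a resource of capacity $R=3h(h+1)^D$. Jobs of class $i$ demand $R-h(h+1)^\nu$, jobs of later groups demand $(h+1)^\mu$, and all other jobs demand nothing.

Two conflicting jobs exceed one of these capacities. A conflict-free set has at most $h$ jobs and respects all of them. Hence the feasible sets are exactly the conflict-free sets.

We have used $4h\le d$ resources, and any further resources get zero demands. The number of levels is constant and $D$ is polynomially bounded. So the instance can be written in binary in polynomial time.

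**Basic Estimates.** Let $\omega$ be uniform on $\Omega_b$. Let $c$ be a context of depth $i\le b$, and let $c'$ be a context of smaller depth that is not a prefix of $c$. Then

$$\Pr[c\text{ is a candidate}]=1/N_i,\tag{5}$$

$$\Pr[c\text{ and }c'\text{ are candidates}]\le\varepsilon/N_i,\tag{6}$$

$$\Pr[\omega\text{ is not clean}]\le h\varepsilon.\tag{7}$$

For (5), expose the levels in order. By Lemma 5(a), level $l$ contributes the factor $1/(|W_l|\,m\,|Z_l|)$. For (6), note that a candidate of a given probe is determined by its sequence of sets. If both contexts are candidates, their sets must therefore differ at some first level. At that level two pads are prescribed, and Lemma 5(a) gives the extra factor $\varepsilon$. Estimate (7) follows from Lemma 5(b).

### 4.4 Yes-Instances

**Lemma 6.** *If $m$ sets of $\mathcal S$ partition $X$, then $\mathrm{OPT}\le1$.*

*Proof.* Call a context *true* if all its sets belong to the partition. There are $N_i$ true contexts of depth $i$. Assign to them disjoint intervals of length $1/N_i$ in $[0,1)$ such that the interval of a context lies inside the intervals of its prefixes.

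Every probe in $\Omega_b$ has exactly one true candidate $c_0$ of depth $b$. By (5), each true $c_0$ belongs to $|\Omega_b|/N_b$ probes. Choose a map $y\mapsto\omega(c_0,y)$ from $[\,|\Omega_b|\,]$ to these probes that takes each value $N_b$ times.

Consider a true context of depth $i$ in the group with offset $b$. Let $c_0$ be its prefix of depth $b$, let $w_{b+1}=(y,\rho)$, and let $v$ be its name. If $\omega(c_0,y)$ is clean, run a job of type $(\omega(c_0,y),v,z_i)$ in its interval.

A given type arises from $N_b$ pairs $(c_0,y)$ and $m^{i-b}$ choices of $S_{b+1},\dots,S_i$. Each such choice determines $\rho$ and the pads uniquely. So every job is scheduled exactly once.

Finally, suppose that a job of a later group with probe $\omega'$ runs during this interval. Then our true context is a prefix of the true candidate of $\omega'$, and hence is itself a candidate. This gives $P_i(\omega')\in Q_i(v,z_i)$, so no conflict occurs. ∎

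### 4.5 No-Instances

Assume the no-case of Lemma 4 and fix an aligned schedule of makespan $T$. If two jobs overlap, then the job of the larger class runs entirely within the interval of the other.

**Pins.** A job is a *pin* if it overlaps a job of a smaller class in the same group. The *parent* of a pin is the overlapping pin of the largest smaller class, if there is one. A pin without a parent has *rank* one, and each child has the rank of its parent plus one. Pins of equal rank are disjoint in time.

We claim that every pin $a$ of class $i$ has a context $c(a)$ of depth $i$ with the following property: if a job of a later group overlaps $a$, then $c(a)$ is a candidate of its probe.

To see this, fix a job $a_0$ of a smaller class in the group of $a$ that overlaps $a$. Let $\omega$ be the probe of a job of a later group that overlaps $a$. Since $\omega$ is clean, it has candidates whose names and last pads are those in the types of $a$ and $a_0$. Both candidates contain the same entry $w_{b+1}=(y,\rho)$, where $b$ is the offset of the group of $a$.

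The name of $a_0$ shows $\rho_{i-b}$. The type of $a$ then reveals the other coordinates of $\rho$, the code, and the pads $z_{b+1},\dots,z_i$. So the candidate belonging to $a$ is determined by the two types and does not depend on $\omega$. We take it as $c(a)$. If no job of a later group overlaps $a$, we choose $c(a)$ arbitrarily.

A pin is *regular* if it has rank one, or if its parent is regular and its context extends the context of its parent.

**Lemma 7.** *For an offset $b$, let $\mathcal D$ be the set of contexts of regular pins of rank $g$ and class at most $b$. A uniform probe in $\Omega_b$ has a candidate in $\mathcal D$ with probability at most $(4/g+g\varepsilon)T+h\varepsilon$.*

*Proof.* We first pass to an idealized probe. It has uniform $w_l$ and $x_l$ as before. Independently for every level $l$, it draws a measure $\theta_l$ as in Lemma 5(c), and then an independent pad from $\theta_l$ for every sequence in $\mathcal S^l$. Its candidates are formed with these pads. Equation (5) remains true, because the mean of $\theta_l$ is uniform.

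Idealize the levels in the order $b,b-1,\dots,1$. At level $l$, fix all entries $w$ and $x$, the seeds of smaller levels, and the idealized pads of larger levels. This fixes the list of names at level $l$. The indicator that no candidate lies in $\mathcal D$ is then either zero or a product with one factor per extension. Each factor is a $0/1$ function of the pad of that extension. By Lemma 5(c), each step changes the probability by at most $\varepsilon$. The total error is at most $h\varepsilon$, and we now work with the idealized probe.

For a regular pin $a$ of class at most $b$ and rank at most $g$, consider its regular descendants of rank $g$ and class at most $b$. Here $a$ counts as its own descendant. Let $\mathcal D(a)$ be the set of their contexts, and let $E(a)$ be the event that some candidate lies in $\mathcal D(a)$. Put $q_0=1$ and $q_r=\varphi(q_{r-1})+\varepsilon$. We show by induction on $r$ that

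$$\Pr[E(a)]\le q_r\,p_a\qquad\text{if $a$ has rank }g-r.\tag{8}$$

For $r=0$ this is (5). Let $r\ge1$ and let $i$ be the class of $a$. We may assume $i<b$, since otherwise $\mathcal D(a)$ is empty. The event $E(a)$ implies the event $B$ that $c(a)$ is a candidate. The event $B$ has probability $p_a$ and depends only on the levels up to $i$.

Condition on $B$ and fix all random choices except $x_{i+1}$. Consider the contexts in $\mathcal D(a)$ that meet every requirement for being a candidate, except possibly $x_{i+1}\in S_{i+1}$. Let $\mathcal S'$ be the family of their sets $S_{i+1}$. Then $E(a)$ holds exactly if $\mathcal S'$ covers $x_{i+1}$. Lemma 4 and Jensen's inequality give

$$\Pr[E(a)\mid B]\le\varphi\big(\mathbb E[\,|\mathcal S'|/m\mid B\,]\big)+\varepsilon.$$

The argument of $\varphi$ is the expected number of sets in $\mathcal S'$ that contain $x_{i+1}$. Each such set occurs at level $i+1$ in the context of a regular child $a'$ of $a$ for which $E(a')$ holds. Different sets require different children. The children are disjoint in time and run within $a$, so the argument is at most

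$$\sum_{a'}\frac{\Pr[E(a')]}{p_a}\le q_{r-1}\sum_{a'}\frac{p_{a'}}{p_a}\le q_{r-1}.$$

This proves (8).

Since $\varphi\big(\tfrac4{r+3}\big)\le\tfrac4{r+4}$ and $\varphi$ is non-decreasing and 1-Lipschitz, induction yields $q_r\le\frac4{r+4}+r\varepsilon$. The pins of rank one have work at most $T$. Summing (8) over them bounds the idealized probability by $q_{g-1}T\le(4/g+g\varepsilon)T$. ∎

*Proof of Theorem 2.* By Lemma 6, yes-instances satisfy $\mathrm{OPT}\le1$. For a no-instance, Lemma 1 provides an aligned schedule of makespan $T\le2\,\mathrm{OPT}$.

Call a job *late* if it overlaps a pin of rank $g$ from an earlier group. At any time, at most $3g$ running jobs are not late. Indeed, at most $g$ jobs are not pins, at most $g$ pins have rank up to $g$, and at most $g$ jobs share the group of the pin of rank $g$. Hence the jobs that are not late have work at most $3gT$.

Consider the late jobs of one class, in the group with offset $b$. Their work is at most the fraction of $\Omega_b$ formed by their probes. Each such probe has the contexts of a pin of rank $g$ and of all its ancestors among its candidates.

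If this pin is regular, the probe is counted in Lemma 7. Otherwise, the chain contains a pin $a$ whose context does not extend the context of its parent. By (6), a given pin $a$ accounts for a fraction of at most $\varepsilon p_a$ of the probes. The pins of rank up to $g$ have work at most $gT$, so this case contributes at most $g\varepsilon T$.

By (7), every class has work at least $1-h\varepsilon$. Summing over the $h$ classes gives

$$h(1-h\varepsilon)\le3gT+h\Big(\Big(\frac4g+2g\varepsilon\Big)T+h\varepsilon\Big).$$

With $h=g^2$ and $\varepsilon=1/(4h)$, this reads $g^2/2\le\frac{15}2gT$. Thus $\mathrm{OPT}\ge T/2\ge g/30$. Multiplying all lengths by $C=N_h$ makes them integral. ∎

## 5 Consequences for Compact Models

The *integrality gap* of a MIP model is the worst ratio between OPT and the value of its LP-relaxation.

**Corollary 1.** *Assume P ≠ NP. For $\mathcal P=\emptyset$, binary encoded data and fixed $d$, the best integrality gap of a MIP model that can be constructed in polynomial time is $\Theta(\sqrt d)$.*

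*Proof.* Let $C_A$ be the makespan computed in Theorem 1. Every schedule has makespan at least $C_A/(28\sqrt d)$, and this bound is at least $\mathrm{OPT}/(28\sqrt d)$. Adding it as a cutting plane to any model of [15] gives the upper bound. Conversely, an LP-relaxation with gap below $g/30$ would distinguish the two cases of Theorem 2 in polynomial time. ∎

The lower bound holds for every choice of variables and for all cutting planes that are generated in polynomial time. Our reduction uses exponentially large demands, and we leave open whether it extends to polynomially bounded capacities.

Both proofs also apply to scheduling with a conflict graph on a fixed number $m$ of identical machines [6]. Section 3.2 only needs that feasible sets are closed under taking subsets and have bounded size. The instances of Section 4.3 are defined by pairwise conflicts and run at most $h$ jobs at a time. The approximation threshold of that problem is therefore $\Theta(\sqrt m)$, unless P = NP.

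## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 501-555.
2. Charikar, M., Chekuri, C., Cheung, T., Dai, Z., Goel, A., Guha, S., & Li, M. (1999). Approximation algorithms for directed Steiner problems. *Journal of Algorithms*, 33(1), 73-91.
3. Chekuri, C., & Khanna, S. (2004). On multidimensional packing problems. *SIAM Journal on Computing*, 33(4), 837-851.
4. Chekuri, C., & Pál, M. (2005). A recursive greedy algorithm for walks in directed graphs. *Proceedings of FOCS 2005*, 245-253.
5. Das, R., & Sun, H. (2025). Almost tight approximation hardness and online algorithms for resource scheduling. arXiv:2509.01086.
6. Even, G., Halldórsson, M. M., Kaplan, L., & Ron, D. (2009). Scheduling with conflicts: Online and offline algorithms. *Journal of Scheduling*, 12(2), 199-224.
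7. Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 634-652.
8. Garey, M. R., & Graham, R. L. (1975). Bounds for multiprocessor scheduling with resource constraints. *SIAM Journal on Computing*, 4(2), 187-200.
9. Halperin, E., & Krauthgamer, R. (2003). Polylogarithmic inapproximability. *Proceedings of STOC 2003*, 585-594.
10. Koné, O., Artigues, C., Lopez, P., & Mongeau, M. (2011). Event-based MILP models for resource-constrained project scheduling problems. *Computers & Operations Research*, 38(1), 3-13.
11. Lund, C., & Yannakakis, M. (1994). On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5), 960-981.
12. Pach, J., & Tardos, G. (2013). Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26(3), 645-658.
13. Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 763-803.
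14. Sandeep, S. (2021). Almost optimal inapproximability of multidimensional packing problems. *Proceedings of FOCS 2021*.
15. Tesch, A. (2016). *Improved Compact Models for the Resource-Constrained Project Scheduling Problem*. ZIB-Report, Zuse Institute Berlin.
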